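\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\ \rule{2mm}{2mm}}
\begin{document}

\title{A Harnack inequality for sign-changing solutions of the Heat equation and the limits of multiplicative controls \\ with local static support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Harnack inequality for local solutions of the one-dimensional Heat equation having at most $k$ changes of sign at each time. For a fixed geometry its constant is $\exp(C(k+1)^2)$, which is the optimal order. It holds in every dimension, with a nonexplicit constant, when the nodal sets are uniformly porous. As a consequence, Widder's uniqueness theorem extends to both classes of solutions.

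We then consider the Heat equation on an interval, governed by a multiplicative control with static support $\omega$. If the initial state has finitely many changes of sign outside $\omega$, approximate controllability, even to nonnegative targets, holds if and only if it has infinitely many inside $\omega$. If it has exactly $k$, all inside $\omega$, the best attainable decay rate is of order $(k+1)^2$. We find this rate exactly when $\omega$ touches the boundary.
\end{abstract}

{\bf AMS(MOS) subject classifications.} 35K05, 35B05, 35B45, 93B05.

\section{Problem setting}

This paper is about what remains of the rigidity of positive solutions of the Heat equation when they are allowed to change sign. The question comes from the control system
$$
\left\{
\begin{array}{lcll}
y_t(x,t) & = & y_{xx}(x,t)+v(x,t)y(x,t)\chi_\omega(x), & {\rm in}\ Q_T=(0,1)\times(0,T),\\
y(0,t) & = & y(1,t)=0, & {\rm in}\ (0,T),\\
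y(x,0) & = & y_0(x), & {\rm in}\ (0,1),
\end{array}
\right. \eqno(S1)
$$
where $y_0\in L^2(0,1)$ and $\omega\subset(0,1)$ is a fixed open interval of length $l\in(0,1)$. We write $y_{y_0,v}$ for the solution and
\[
F_{y_0,\omega}(T)=\{y_{y_0,v}(\cdot,T):\ v\in L^\infty(Q_T)\}.
\]
Closures are taken in $L^2(0,1)$, and $L^2_+(0,1)$ is the cone of its nonnegative elements.

Fern\'andez and Khapalov \cite{FK} showed that, for $y_0\ge0$, $y_0\not\equiv0$, the set $F_{y_0,\omega}(T)$ is not dense in $L^2_+(0,1)$, while density is recovered if the support may move. Their negative result rests on the positivity of the state. Once $y_0$ changes sign, the control can amplify regions of either sign, send them out of $\omega$ and make them cancel each other. The values of $y$ on $\partial\omega$ are then subject to no bound and to no sign condition. We want to know how much the controller gains in this way.

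For a function $\phi$ on an interval $I$, let $Z(\phi;I)$ be its {\em number of changes of sign}. This is the least $m$ for which there are $z_1,\dots,z_m\in I$ such that $\phi(x)\prod_i(x-z_i)$ is a.e.\ nonnegative or a.e.\ nonpositive in $I$. If there is no such $m$, then $Z(\phi;I)=\infty$. By Sturm's theorem, $Z(y(\cdot,t);(0,1))$ does not increase along $(S1)$. This alone does not exclude any nonnegative target. It does, however, lead us to study the equation
$$
y_t(x,t)=\Delta y(x,t)\quad {\rm in}\ \Omega\times(0,T], \eqno(S2)
$$
with {\em no boundary or initial conditions}, when only the signs of $y$ are restricted. Here $\Omega\subset\R^d$ is open and convex, and solutions are real and classical. Given $r>0$, we will use either of the following hypotheses:
\begin{itemize}
\item[$(H_k)$] $d=1$ and $Z(y(\cdot,t);I)\le k$ for every $t\in(0,T]$ and every open interval $I\subset\Omega$ of length at most $2r$.
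\item[$(P_\delta)$] For every $t\in(0,T]$, every open ball in $\Omega$ of radius $\rho\le r$ contains a ball of radius $\delta\rho$ in which $y(\cdot,t)\ge0$ or $y(\cdot,t)\le0$.
\end{itemize}
Nonnegative solutions correspond to $k=0$ and $\delta=1$. Condition $(P_\delta)$ holds if the nodal sets are $\delta$-porous. Nothing is assumed about the motion of the zeros: they may enter, leave and collide any number of times, at any speed.

For nonnegative solutions of $(S2)$ one has the Harnack inequality of Hadamard and Pini (see \cite{Mo}, \cite{LY}) and Widder's uniqueness theorem \cite{Wi}. Both fail for general solutions, as null controllability and Tychonoff's example \cite{Ty} show. Our main result is that both survive under $(H_k)$ or $(P_\delta)$, provided that the value at the later point is replaced by a maximum over a small ball.

The closest results known to us concern harmonic functions. In the plane, their growth is bounded by the number of their changes of sign on a circle. This goes back to Gelfond and Robertson, see \cite{NPS}, and \cite{LPS} for higher dimensions. For parabolic equations, estimates such as those of \cite{HL} go the opposite way and bound the nodal set in terms of the growth. We are not aware of an earlier Harnack inequality under $(H_k)$ with $k\ge1$.

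Multiplicative controllability is surveyed in \cite{Kh}. States with finitely many changes of sign were treated in \cite{CK} and \cite{CFK}, with controls acting on the whole interval. States sharing the same sign are connected in \cite{DPU} by finitely many scalar controls on the torus, and \cite{ACU} deals with exact controllability to eigensolutions. A quasilinear version of \cite{FK}, again for nonnegative data, is considered in \cite{Li}. Positivity is also the source of the waiting times found in \cite{LTZ} for additive controls under constraints.

\section{Main results}

We begin with system $(S2)$.

\begin{theorem}[{\bf Harnack inequality with changes of sign}]\label{T1}
Let $y$ solve $(S2)$ and satisfy $(H_k)$ or $(P_\delta)$ for some $r>0$. There is $A\ge1$, equal to $C_0(k+1)$ with an absolute constant $C_0$ in the first case, and depending only on $d$ and $\delta$ in the second, with the following properties. Let $0<t_1<t_2\le T$ and $s=t_2-t_1$.
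\begin{itemize}
\item[i)] If $\overline B(x_0,r)\subset\Omega$, the function
\[
M(t)=\max_{|x-x_0|\le r}\Big(1-\frac{|x-x_0|^2}{r^2}\Big)^A|y(x,t)|
\]
satisfies
\begin{equation}\label{cyl}
M(t_1)\le (e\,t_2/t_1)^A\,e^{A^2s/r^2}M(t_2).
\end{equation}
\item[ii)] If $B(x_1,2r)\cup B(x_2,2r)\subset\Omega$ and $D=|x_1-x_2|$, then
\begin{equation}\label{har}
|y(x_1,t_1)|\le e^A\Big(\frac{t_2}{t_1}+\frac Dr\Big)^A
\exp\Big(\frac{A^2s}{r^2}+\frac{(D+r)^2}{4s}\Big)\max_{|x-x_2|\le r}|y(x,t_2)|.
\end{equation}
\end{itemize}
\end{theorem}

Under $(H_k)$, both exponents in (\ref{cyl}) have the right order in $k$. For $A^2$ this is shown by $e^{-k^2t}\sin(kx)$ in $(0,\pi)$. For $A$ it is shown by the $k$-th derivative of the heat kernel, which has $k$ changes of sign and decays like $t^{-(k+1)/2}$. Under $(P_\delta)$, our constant comes from a compactness argument and is not explicit.

In particular, a nonzero solution of $(S2)$ with $d=1$ and $y(\cdot,T)=0$ must develop arbitrarily many changes of sign in every subinterval of $\Omega$. This applies to any null controlled trajectory outside the control region. Another consequence is the following.

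\begin{theorem}[{\bf Uniqueness without growth conditions}]\label{T2}
Let $y$ solve $(S2)$ with $\Omega=\R^d$ and satisfy $(H_k)$ or $(P_\delta)$ for some $r>0$. If $y(\cdot,t)\to0$ in the sense of distributions as $t\to0^+$, then $y\equiv0$.
\end{theorem}

Thus, on the line, positivity can be replaced in Widder's theorem by a uniform bound for the number of changes of sign per unit length.

Let us return to system $(S1)$.

\begin{theorem}[{\bf Reachable states for static support}]\label{T3}
Let $y_0\in L^2(0,1)$ and $T>0$.
\begin{itemize}
\item[i)] If $Z(y_0;\omega)=\infty$, then $F_{y_0,\omega}(T)$ is dense in $L^2(0,1)$.
\item[ii)] Let $J\subset(0,1)\setminus\overline\omega$ be a compact interval of positive length. There are a complex neighborhood $U$ of $J$ and a constant $C$, depending only on $J$, $\omega$ and $T$, such that, if $Z(y_0;(0,1))=k<\infty$, every $\phi\in\overline{F_{y_0,\omega}(T)}$ extends holomorphically from $J$ to $U$, with
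\begin{equation}\label{hol}
\sup_U|\phi|\le e^{C(k+1)}\|\phi\|_{L^2(0,1)}.
\end{equation}
\item[iii)] In the situation of ii), assume also that $y_0\not\equiv0$ in the component of $(0,1)\setminus\overline\omega$ containing $J$. Then $\inf\{\|\phi\|_{L^2(J)}:\phi\in F_{y_0,\omega}(T)\}>0$.
\end{itemize}
\end{theorem}

Trigonometric polynomials of degree $k$ obey a bound of the same form as (\ref{hol}). Since $L^2_+(0,1)$ contains functions that are not analytic in $J$, we obtain:

\begin{corollary}\label{C1}
Assume that $y_0$ has finitely many changes of sign in each component of $(0,1)\setminus\overline\omega$. For any $T>0$, the following are equivalent:
\begin{itemize}
\item[a)] $\overline{F_{y_0,\omega}(T)}=L^2(0,1)$,
\item[b)] $\overline{F_{y_0,\omega}(T)}\supset L^2_+(0,1)$,
\item[c)] $Z(y_0;\omega)=\infty$.
\end{itemize}
If $y_0\not\equiv0$ outside $\omega$, they are also equivalent to $0\in\overline{F_{y_0,\omega}(T)}$.
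\end{corollary}

Finitely many changes of sign do help to stabilize the system. Let $L\ge L_0\ge0$ be the lengths of the two sides of $(0,1)\setminus\overline\omega$, so that $L+L_0=1-l$. Let $\mu_1\le\mu_2\le\dots$ be the Dirichlet eigenvalues of $-d^2/dx^2$ in this open set. Define
\[
\rho^*(y_0)=\sup_v\ \limsup_{t\to\infty}\Big(-\frac1t\log\|y_{y_0,v}(\cdot,t)\|_{L^2(0,1)}\Big),
\]
where $v$ ranges over the controls that are bounded in $Q_T$ for each $T$.

\begin{theorem}[{\bf Best decay rate}]\label{T4}
Let $y_0\in L^2(0,1)$, $y_0\not\equiv0$, and let $k\ge0$ be an integer.
\begin{itemize}
\item[i)] If $Z(y_0;\omega)\ge k$, then $\rho^*(y_0)\ge\mu_{k+1}\ge\pi^2(k+1)^2/(1-l)^2$.
\item[ii)] If $Z(y_0;(0,1))\le k$, then $\rho^*(y_0)\le\pi^2(k+1)^2/L^2$.
\end{itemize}
If both hypotheses hold and $L_0\le L/(k+1)$ (for instance, if $\omega$ touches the boundary), then $\rho^*(y_0)=\pi^2(k+1)^2/L^2$.
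\end{theorem}

When $L_0>L/(k+1)$ the two bounds differ at most by a factor $4$, and we do not determine the exact value.

Theorems \ref{T3} and \ref{T4} use the classical properties of the number of zeros, in the following form.

\begin{theorem}[{\bf Sturm's theorem}]\label{ST}
Let $y$ solve $(S1)$, with $y_0\not\equiv0$ and $v\in L^\infty(Q_T)$.
\begin{itemize}
\item[i)] $Z(y(\cdot,t);(0,1))\le Z(y_0;(0,1))$ for all $t\in(0,T]$.
\item[ii)] For $t>0$, the number of zeros of $y(\cdot,t)$ in $[0,1]$ is finite and nonincreasing. It drops strictly across any time at which there is a multiple zero in $[0,1]$.
\end{itemize}
\end{theorem}

See \cite{An} and \cite{Ma}. Item i) passes from smooth data to $L^2$ data because $Z$ is lower semicontinuous in $L^2$.

\section{Proof of Theorem \ref{T1}.}

We look at a point where $|y|e^{-\Phi}$ is largest, for a weight with $|\nabla\Phi|^2-\Phi_t$ large. In a suitable moving frame, the solution must decay very fast after that instant. Fast decay requires fast oscillation in space, which our hypotheses exclude. Hence the maximum has to lie close to the final time. The link between decay and oscillation is the following result.

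\begin{proposition}\label{P1}
There is $E\ge1$, equal to $C(k+1)$ with an absolute constant $C$ in the case $(H_k)$, and depending only on $d$ and $\delta$ in the case $(P_\delta)$, with the following property. Let $0\le\tau\le E$, and let $w$ solve the Heat equation in $\overline B(0,16E)\times[-E,\tau]$, with
\begin{equation}\label{wb}
w(0,0)=1,\qquad |w(x,t)|\le\exp\Big(-t+\frac{|x|^2+t^2}{1100E}\Big).
\end{equation}
Assume that $w(\cdot,0)$ satisfies the sign condition in $(H_k)$, respectively $(P_\delta)$, with $\Omega=B(0,16E)$ and $r=16E$. Then
\[
\max_{|x|\le16E}|w(x,\tau)|\ge e^{-E/2}.
\]
\end{proposition}

Note that the fraction in (\ref{wb}) is at most $E/4$, so that $|w|\le e^{5E/4}$. We first deduce Theorem \ref{T1} and afterwards prove the proposition. We will use twice the Galilean invariance: if $y$ solves the Heat equation and $p\in\R^d$, so does
\begin{equation}\label{gal}
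(\xi,\sigma)\longmapsto e^{-p\cdot\xi+|p|^2\sigma}\,y(x_*+\xi-2p\sigma,\ t_*+\sigma).
\end{equation}
At each time this is a translation followed by multiplication by a positive function, so the sign conditions are preserved.

\subsection{Proof of Theorem \ref{T1}-i).}

By scaling, we may take $x_0=0$, $r=1$ and $t_2=T$. We may also assume that $y$ is smooth in $\overline B(0,1)\times[0,T]$: otherwise, move the origin of time to $\epsilon>0$ and let $\epsilon\to0$ at the end. Only the values of $y$ in this cylinder will be used, and we suppose that they are not all zero. Put $A=10^5E$ and
\[
\Phi(x,t)=-A\log(1-|x|^2)-A\log t-A^2t,\qquad W=|y|e^{-\Phi}.
\]
The function $W$ attains a positive maximum at a point $(x_*,t_*)$ with $\varrho=1-|x_*|^2>0$ and $0<t_*\le T$. Let $p=\nabla\Phi(x_*,t_*)=2Ax_*/\varrho$ and define $\kappa>0$ by
\[
\kappa^2=|p|^2-\Phi_t(x_*,t_*)=A^2\Big(\frac{1+|x_*|^2}{\varrho}\Big)^2+\frac A{t_*}.
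\]
Thus $\kappa\ge|p|$, $\kappa\ge A/\varrho$ and $\kappa^2\ge A/t_*$.

Set $\tau=\min\{E,\kappa^2(T-t_*)\}$. For $|X|\le16E$ and $-E\le S\le\tau$, write
\[
x=x_*+\frac X\kappa-\frac{2pS}{\kappa^2},\qquad t=t_*+\frac S{\kappa^2}.
\]
Then
\[
|x-x_*|\le\frac{(|X|+2|S|)\varrho}A\le\frac\varrho4,\qquad |t-t_*|\le\frac{|S|t_*}A\le\frac{t_*}2 .
\]
Hence $(x,t)$ lies in the cylinder. On the segment joining it to $(x_*,t_*)$ we have $1-|x|^2\ge\varrho/2$, and therefore $\|D_x^2\Phi\|\le24A/\varrho^2$ and $|\Phi_{tt}|\le4A/t_*^2$. The mixed derivatives vanish. Consequently, the remainder $R$ in the first order Taylor formula for $\Phi$ at $(x_*,t_*)$ satisfies
\begin{equation}\label{rem}
|R|\le\frac{12(|X|+2|S|)^2+2S^2}A\le\frac{62(|X|^2+S^2)}A\le\frac{|X|^2+S^2}{1100E}\le\frac E4 .
\end{equation}

By (\ref{gal}), the function
\[
w(X,S)=\exp\Big(-\frac{p\cdot X}\kappa+\frac{|p|^2S}{\kappa^2}\Big)\frac{y(x,t)}{y(x_*,t_*)}
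\]
solves the Heat equation, and the definition of $\kappa$ gives
\begin{equation}\label{id}
|w(X,S)|=\frac{W(x,t)}{W(x_*,t_*)}\,e^{-S+R}.
\end{equation}
So (\ref{wb}) holds, and Proposition \ref{P1} provides $X$ with $|w(X,\tau)|\ge e^{-E/2}$.

Since $|w(X,\tau)|\le e^{-\tau+E/4}$, we have $\tau<E$. This means that $S=\tau$ corresponds to $t=T$. At that point, (\ref{rem}) and (\ref{id}) yield $W(x,T)\ge e^{-3E/4}W(x_*,t_*)$. Therefore
\[
t_1^Ae^{A^2t_1}M(t_1)\le W(x_*,t_*)\le e^{E}\,T^Ae^{A^2T}M(T),
\]
which implies (\ref{cyl}).\fin

\subsection{Proof of Theorem \ref{T1}-ii).}

Consider the function (\ref{gal}) with $(x_*,t_*)=(x_1,t_1)$ and $p=(x_1-x_2)/(2s)$. Let $h=\min\{t_1,rs/D\}$, with $h=t_1$ if $D=0$. By the convexity of $\Omega$, this function is defined for $|\xi|\le r$ and $-h<\sigma\le s$. We apply (\ref{cyl}) to it between $\sigma=0$ and $\sigma=s$, with the origin of time at $-h$:
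\[
|y(x_1,t_1)|\le e^A(1+s/h)^A\,e^{A^2s/r^2}\,e^{|p|r+|p|^2s}\max_{|x-x_2|\le r}|y(x,t_2)|.
\]
It remains to observe that $1+s/h\le t_2/t_1+D/r$ and $|p|r+|p|^2s\le(D+r)^2/(4s)$.\fin

\subsection{Proof of Proposition \ref{P1} under $(H_k)$.}

Testing a function against a polynomial with the same signs is the classical idea behind the Sturm--Hurwitz theorem (see \cite{EN}). We need a local version with exponential accuracy.

Let $N=k+1\le E$, let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and denote by $C$ various absolute constants greater than $1$. Choose
\[
P(x)=\pm\prod_{i=1}^m\frac{x-z_i}E,\qquad m\le k,\quad |z_i|\le16E,
\]
such that $P(x)w(x,0)\ge0$ for $|x|\le16E$. Fix a smooth cutoff $0\le\eta\le1$, equal to $1$ in $[-8E,8E]$ and supported in $(-16E,16E)$, with $|\eta'|+|\eta''|\le C$. We will estimate from both sides the integral
\[
\mathcal I=\int\eta(x)\,w(x,0)\,\psi_0(x)\,dx,\qquad \psi_0(x)=P(x)e^{-x^2/8E},
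\]
whose integrand is nonnegative. Write $K=\max_{|x|\le16E}|w(x,\tau)|$.

\subsubsection{Step 1.}
For $z=x+ib$ we have
\[
|\psi_0(z)|+|\psi_0'(z)|\le\Big(16+\frac{|z|}E\Big)^Ne^{(b^2-x^2)/8E}\le C^Ne^{(3b^2-x^2)/16E}.
\]
Here we used $(16+|z|/E)^N\le16^Ne^{N|z|/16E}$, $N|z|\le|z|^2+N^2$ and $N\le E$. Hence, for $0<t\le E$, the function
\[
\psi(x,t)=\int_\R G_t(b)\,\psi_0(x+ib)\,db
\]
solves $\psi_t=-\psi_{xx}$ with initial value $\psi_0$, and $|\psi|+|\psi_x|\le2C^Ne^{-x^2/16E}$. Integrating by parts,
\[
\Big|\frac d{dt}\int\eta\,w\,\psi\,dx\Big|=\Big|\int w\,(\eta''\psi+2\eta'\psi_x)\,dx\Big|\le C^NE\,e^{5E/4-4E}.
\]
Integration over $(0,\tau)$ gives
\begin{equation}\label{up}
\mathcal I\le C^NE\,(K+e^{-2E}).
\end{equation}

\subsubsection{Step 2.}
Let $h=\epsilon E$, where $\epsilon\in(0,1)$ will be an absolute constant, and introduce the entire function
\[
f(z)=\int_{-16E}^{16E}G_h(z-\xi)\,w(\xi,-h)\,d\xi .
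\]
By (\ref{wb}), $|w(\xi,-h)|\le\exp(2h+\xi^2/(1100h))$. For $|z|\le2h$ we also have $|G_h(z-\xi)|\le e^hG_h({\rm Re}\,z-\xi)$ and $\xi^2\le8h^2+2({\rm Re}\,z-\xi)^2$. Thus
\[
|f(z)|\le2e^{4h}\qquad\mbox{for } |z|\le2h .
\]
Compare $w$ with the bounded solution on the whole line whose datum at time $-h$ is $w(\cdot,-h)$ extended by zero. Both are bounded by $e^{5E/4}$. By the maximum principle in $[-16E,16E]\times[-h,0]$, the modulus of their difference is at most $4e^{5E/4-16E+t+h}\cosh x$. In particular,
\begin{equation}\label{fw}
|f(x)-w(x,0)|\le e^{-2E}\quad\mbox{for } |x|\le h,\qquad\mbox{and so}\quad |f(0)|\ge1/2 .
\end{equation}

We now use a standard fact. If $g$ is holomorphic in $|z|<2$ and $|g|\le1$, then
\[
\frac12\int_{-1}^1\log\frac1{|g(x)|}\,dx\le C_1\log\frac1{|g(0)|},
\]
with $C_1$ absolute. Indeed, $\log(1/|g|)$ is the sum of a nonnegative harmonic function and of Green functions of the disc, and each term satisfies this inequality. Applying it to $f(hz)/(2e^{4h})$, we find that the mean of $\log|f|$ over $[-h,h]$ is at least $-C_1(4h+2)$. The mean of $\log|x-z_i|$ is at least $\log(h/e)$. By Jensen's inequality,
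\[
\frac1{2h}\int_{-h}^h|Pf|\,dx\ge(\epsilon/e)^k\,e^{-C_1(4\epsilon E+2)} .
\]
Fix $\epsilon$ so that $(4C_1+1)\epsilon\le1/4$. In $[-h,h]$ we have $\eta=1$, $|P|\le17^k$ and $e^{-\epsilon E}\le e^{-x^2/8E}\le1$. Together with (\ref{fw}), this yields
\begin{equation}\label{low}
\mathcal I\ge2\epsilon E\,\big(C^{-N}e^{-E/4}-17^ke^{-2E}\big).
\end{equation}

From (\ref{up}) and (\ref{low}) we get $K\ge C^{-N}e^{-E/4}-C^Ne^{-2E}$. This exceeds $e^{-E/2}$ when $E/N$ is a sufficiently large absolute constant.\fin

\subsection{Proof of Proposition \ref{P1} under $(P_\delta)$.}

Suppose that no $E$ works, and take counterexamples $w_n$ with $E_n\to\infty$ and $\tau_n\to\tau\in[0,\infty]$. The bound (\ref{wb}) and interior estimates allow us to pass to the limit along a subsequence.

If $\tau<\infty$, we do this with $w_n(\cdot,\cdot+\tau_n-\tau)$. The limit $w$ is a bounded solution in $\R^d\times[0,\tau]$, with $w(0,0)=1$ and $w(\cdot,\tau)=0$. This is impossible, because $\widehat w(\cdot,\tau)=e^{-\tau|\xi|^2}\widehat w(\cdot,0)$.

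If $\tau=\infty$, the limit solves the Heat equation in $\R^d\times\R$, with $|w|\le e^{-t}$ and $w(0,0)=1$. Put $f=w(\cdot,0)$, so that $\widehat w(\cdot,t)=e^{-t|\xi|^2}\widehat f$ for all $t$. We argue as in the theorem of Roe and Strichartz \cite{St}. For $\varphi\in C_c^\infty(\R^d)$,
\[
|\langle\widehat f,\varphi\rangle|=|\langle\widehat w(\cdot,t),e^{t|\xi|^2}\varphi\rangle|\le C_\varphi\, e^{-t}\,\|e^{t|\xi|^2}\varphi\|_{C^{d+1}} .
\]
Let $t\to+\infty$ if $\varphi$ is supported in $|\xi|<1$, and $t\to-\infty$ if it is supported in $|\xi|>1$. We see that $\widehat f$ is supported on the unit sphere. Hence $(\Delta+1)^mf=0$ for some $m$, and
\[
e^tw(\cdot,t)=\sum_{j<m}\frac{t^j}{j!}(\Delta+1)^jf .
\]
The left-hand side is bounded in $t$, so $\Delta f+f=0$.

The sign condition passes to the limit and gives balls of arbitrarily large radius in which $f$ has one sign. Take such a ball $B$ whose first Dirichlet eigenvalue $\lambda$ is less than $1$, with eigenfunction $\varphi>0$, and suppose for instance that $f\ge0$ in $B$. Then
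\[
(1-\lambda)\int_Bf\varphi=\int_{\partial B}f\,\partial_\nu\varphi\le0 .
\]
Thus $f=0$ in $B$. By analyticity $f\equiv0$, which contradicts $f(0)=1$.\fin

\section{Proof of Theorems \ref{T2} and \ref{T3}.}

\subsection{Auxiliary results.}

The first result carries the Harnack inequality down to the initial time.

\begin{proposition}\label{P2}
Let $y$ solve $(S2)$, $A\ge0$ and $\varphi\in C_c^\infty(\Omega)$. If $|y(x,t)|\le Kt^{-A}$ in ${\rm supp}\,\varphi\times(0,T/2]$, then
\[
\Big|\int y(x,t)\varphi(x)\,dx\Big|\le CK\qquad\mbox{for } 0<t\le T/2,
\]
where $C$ depends only on $A$, $T$ and the $L^1$ norms of the derivatives of $\varphi$.
\end{proposition}

{\bf Proof of Proposition \ref{P2}.} The function $g(t)=\int y\varphi$ satisfies $|g^{(j)}(t)|=|\int y\,\Delta^j\varphi|\le C_jKt^{-A}$ for all $j$. Write Taylor's formula at $T/2$ with integral remainder of order $n\ge A+1$. The remainder is at most $C_nK\int_t^{T/2}(\sigma-t)^{n-1}\sigma^{-A}d\sigma\le CK$.\fin

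\medskip
The second one is the well known effect of a short and strong control (see \cite{Kh}, \cite{CFK}). From now on, $e^{t\Delta}$ is the Dirichlet semigroup in $L^2(0,1)$.

\begin{proposition}\label{P3}
Let $\theta\in L^\infty(0,1)$ vanish outside $\omega$, and take $v=\theta/\epsilon$ for $0<t<\epsilon$. Then $y_{y_0,v}(\cdot,\epsilon)$ depends continuously on $\theta$. It tends to $e^\theta y_0$ in $L^2(0,1)$ as $\epsilon\to0$, uniformly for $\theta$ in compact subsets of $L^\infty(0,1)$.
\end{proposition}

{\bf Proof of Proposition \ref{P3}.} For $0\le s\le1$, the function $Y_\epsilon(s)=y_{y_0,v}(\cdot,\epsilon s)$ satisfies
\[
Y_\epsilon(s)=e^{\epsilon s\Delta}y_0+\int_0^se^{\epsilon(s-\sigma)\Delta}\,\theta\,Y_\epsilon(\sigma)\,d\sigma ,
\]
and $Y_0(s)=e^{s\theta}y_0$ satisfies the same equation with $\epsilon=0$. The functions $\theta Y_0(\sigma)$ range over a compact subset of $L^2(0,1)$, on which $e^{t\Delta}$ tends uniformly to the identity as $t\to0$. Both assertions follow from Gronwall's inequality.\fin

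\subsection{Proof of Theorem \ref{T2}.}

Inequality (\ref{har}), with $x_2=0$ and $t_2=T$, gives constants $C$ and $a$ such that
\[
|y(x,t)|\le Ct^{-A}e^{a|x|^2}\qquad\mbox{in } \R^d\times(0,T/2].
\]
Let $\varphi\in C_c^\infty(\R^d)$ and $u=y*\varphi$, the convolution being taken in space. Then $u_t=y*\Delta\varphi$. Proposition \ref{P2}, applied to translates of the test functions, shows that $|u|+|u_t|\le C'e^{2a|x|^2}$ in $\R^d\times(0,T/2]$. By hypothesis $u(x,t)\to0$ as $t\to0^+$, so $u$ extends continuously by zero to $t=0$. Tychonoff's uniqueness theorem \cite{Ty}, for solutions bounded by a multiple of $e^{2a|x|^2}$, yields $u=0$.

Hence $y=0$ up to the time $T/2$. Repeating the argument from $T/2$, $3T/4$, and so on, we obtain $y\equiv0$.\fin

\subsection{Proof of Theorem \ref{T3}-i).}

Use the control of Proposition \ref{P3} and then $v=0$. Letting $\epsilon\to0$, we see that $\overline{F_{y_0,\omega}(T)}$ contains
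\[
e^{T\Delta}y_0+\{e^{T\Delta}(g\,y_0\chi_\omega):\ g\in L^\infty(0,1),\ g\ge0\}.
\]
Suppose that the convex cone in braces is not dense. Then there is $p_0\ne0$ in $L^2(0,1)$ such that $p=e^{T\Delta}p_0$ satisfies $p\,y_0\ge0$ a.e.\ in $\omega$. But $p$ is the restriction of a nonzero entire function, so it has finitely many zeros in $[0,1]$. This contradicts $Z(y_0;\omega)=\infty$.\fin

\subsection{Proof of Theorem \ref{T3}-ii) and iii).}

Let $\Omega$ be the component of $(0,1)\setminus\overline\omega$ containing $J$. By Theorem \ref{ST}-i), for every control the function $y=y_{y_0,v}$ solves $(S2)$ and satisfies $(H_k)$ for all $r$. Put $N=k+1$ and $s=\min\{T,1\}/N$. Fix an interval $B=(x_0-r,x_0+r)$ with $\overline B\subset\Omega$. Until the proof of iii), constants $C$ depend only on $r$ and $T$.

We use (\ref{cyl}) with the origin of time at $T-s$. Since $A=C_0N$ and $A^2s\le C_0^2N$, we get
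\begin{equation}\label{near}
M(t)\le e^{CN}M(T)\qquad\mbox{for } T-s/2\le t\le T .
\end{equation}

Let us bound $M(T)$, which we may suppose positive. Let it be attained at $\xi$, and put $\varrho=1-|\xi-x_0|^2/r^2$ and $h=\varrho\min\{r/4,\sqrt{s/2}\}$. For $|x-\xi|\le h$ we have $1-|x-x_0|^2/r^2\ge\varrho/2$. So (\ref{near}) gives $|y|\le e^{CN}|y(\xi,T)|$ in $[\xi-h,\xi+h]\times[T-h^2,T]$. By the interior gradient estimate, $|y(\cdot,T)|\ge|y(\xi,T)|/2$ in an interval of length $e^{-CN}h$ around $\xi$. Therefore
\begin{equation}\label{l2}
M(T)\le\varrho^{1/2}|y(\xi,T)|\le e^{CN}\|y(\cdot,T)\|_{L^2(B)} .
\end{equation}

Consequently, $|y|\le e^{CN}\|y(\cdot,T)\|_{L^2(B)}$ for $|x-x_0|\le r/2$ and $T-s/2\le t\le T$. Multiply $y$ by a cutoff supported in $|x-x_0|<r/2$ and equal to $1$ for $|x-x_0|\le r/4$, and write Duhamel's formula from the time $T-s/2$. It extends $y(\cdot,T)$ holomorphically to $|z-x_0|<r/16$, at the price of a factor $Ce^{r^2/s}\le e^{CN}$. Covering $J$ by such discs, we obtain (\ref{hol}) in $F_{y_0,\omega}(T)$. Montel's theorem extends it to the closure. This proves ii).

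For iii), take $\overline B\subset J$ and $\varphi\in C_c^\infty(\Omega)$ with $\int y_0\varphi\ne0$. Apply (\ref{har}) with $x_2=x_0$, $t_2=T$ and a sufficiently small radius, and then (\ref{l2}). We obtain
\[
|y(x,t)|\le Ct^{-A}\|y(\cdot,T)\|_{L^2(J)}\qquad\mbox{in } {\rm supp}\,\varphi\times(0,T/2],
\]
where now $C$ is only claimed to be independent of $v$. Letting $t\to0$ in Proposition \ref{P2}, we arrive at $0<|\int y_0\varphi|\le C\|y(\cdot,T)\|_{L^2(J)}$.\fin

\section{Proof of Theorem \ref{T4}.}

The number of eigenvalues $\mu_j\le\mu$ is $\lfloor L\sqrt\mu/\pi\rfloor+\lfloor L_0\sqrt\mu/\pi\rfloor$. This gives the second inequality in i). It also gives $\mu_{k+1}=\pi^2(k+1)^2/L^2$ when $L_0\le L/(k+1)$. So the last assertion of the theorem follows from i) and ii).

\subsection{Proof of Theorem \ref{T4}-i).}

Let $\lambda_j$ and $\varphi_j$ be the Dirichlet eigenvalues and eigenfunctions of $-d^2/dx^2+\Lambda\chi_\omega$ in $(0,1)$. By monotone convergence of the quadratic forms, $\lambda_{k+1}\to\mu_{k+1}$ as $\Lambda\to\infty$. Hence it is enough, for each fixed $\Lambda$, to reach a state orthogonal to $\varphi_1,\dots,\varphi_k$ and to use $v=-\Lambda$ afterwards. We may assume $k\ge1$.

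A nontrivial combination $p=\sum_{j\le k}c_j\varphi_j$ has at most $k-1$ zeros in $(0,1)$. This classical fact follows from Theorem \ref{ST}-ii), applied to $\sum c_je^{-\lambda_jt}\varphi_j$ from a very negative time. Since $Z(y_0;\omega)\ge k$, no such $p$ satisfies $p\,y_0\ge0$ a.e.\ in $\omega$. Writing $\Pi\phi=(\int\phi\,\varphi_j)_{j\le k}$, we deduce that the convex cone
\[
\{\Pi(g\,y_0\chi_\omega):\ g\in L^\infty(0,1),\ g\ge0\}
\]
is the whole of $\R^k$. Thus there are bounded nonnegative functions $g_0,\dots,g_k$, vanishing outside $\omega$, such that
\[
\Pi\Big(\big(1+g_0+\sum_{j=1}^ks_jg_j\big)y_0\Big)=s\qquad\mbox{for all } s\in\R^k .
\]
For $s$ in a small closed ball around the origin, apply Proposition \ref{P3} with $\theta=\log(1+g_0+\sum s_jg_j)$. The continuous maps $s\mapsto\Pi\, y_{y_0,v}(\cdot,\epsilon)$ converge uniformly to the identity. By Brouwer's theorem, they have a zero when $\epsilon$ is small.\fin

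\subsection{Proof of Theorem \ref{T4}-ii).}

Theorem \ref{T1} already gives a bound of order $(k+1)^2$. To obtain the exact constant we prove a differential inequality, in the spirit of \cite{LY}, for the solution divided by its zeros. Factoring out the moving zeros is familiar from the heat flow of entire functions \cite{CSV}. Here the zeros may disappear into $\omega$ and come back, and we will keep the absent ones at the endpoint.

By symmetry, suppose that $\omega=(L,L+l)$. By Theorem \ref{ST}, there is $t_0>0$ such that, for $t\ge t_0$, all the zeros of $y(\cdot,t)$ in $[0,1]$ are simple and at most $k$ of them lie in $(0,1)$. Fix $L'<L$ and put
\[
u(x,t)=y\big(L'x/\pi,\ t_0+L'^2t/\pi^2\big).
\]
After odd reflection, $u$ solves the Heat equation for $|x|<\pi L/L'$ and $t\ge0$. Since $L'$ is arbitrary, it suffices to show that
\begin{equation}\label{goal}
\|u(\cdot,t)\|_{L^2(0,\pi)}\ge c\,e^{-(k+1)^2t}\qquad\mbox{for some } c>0 .
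\end{equation}

\subsubsection{Step 1.}
Let $x_1(t)<\dots<x_n(t)$ be the zeros of $u(\cdot,t)$ in $(0,\pi)$, where $n=n(t)\le k$. Put $m=k-n$ and $x_i(t)=\pi$ for $n<i\le k$. We use the variable $\zeta=1-\cos x\in[0,2)$, denote $\zeta$-derivatives by primes, and set
\[
\zeta_i=1-\cos x_i,\qquad q(\zeta,t)=\prod_{i=1}^k(\zeta-\zeta_i(t)),\qquad f=\frac u{\sin x},
\]
\[
V=\log\Big|\frac fq\Big|,\qquad H=(2-\zeta)V' .
\]
Simple zeros move smoothly, and none of them reaches $x=0$. The function $x\mapsto1-\cos(\min\{x,\pi\})$ is $C^1$. Hence each $\zeta_i$ is $C^1$, with zero derivative whenever $\zeta_i=2$. Also, $f$ is smooth and even in $x$, and thus smooth in $\zeta$. It follows that $V$ and its $\zeta$-derivatives are $C^1$ in $[0,2)\times[0,\infty)$.

With $\sigma=\zeta(2-\zeta)$, the Heat equation reads $f_t=\sigma f''+3(1-\zeta)f'-f$. Therefore
\[
V_t=\sigma(V''+V'^2)+3(1-\zeta)V'+2\zeta H\,\frac{q'}q+\frac{\sigma q''+3(1-\zeta)q'-q-q_t}{q}.
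\]
The last term is a rational function of $\zeta$ that tends to $-(k+1)^2$ at infinity. Its polar part at $\zeta=2$ is $m(2m+1)/(2-\zeta)$. At $\zeta_i$, $i\le n$, it has at most a simple pole, whose residue must be $-2\zeta_iH(\zeta_i)$ because $V_t$ is regular there. We obtain
\begin{equation}\label{Vt}
V_t=\zeta H'+\frac{\zeta H^2+(3-2\zeta-2m\zeta)H+m(2m+1)}{2-\zeta}+2\sum_{i=1}^nD_i-(k+1)^2,
\end{equation}
where
\[
D_i(\zeta)=\frac{\zeta H(\zeta)-\zeta_iH(\zeta_i)}{\zeta-\zeta_i}.
\]

\subsubsection{Step 2.}
We claim that $H>0$ near $\zeta=2$, locally uniformly in time. Since $H$ has the sign of $V_x$, it is enough to check that $V_x\ge-\cot x-C$ for $x<\pi$, in a neighborhood of each point $(\pi,t_*)$.

The term $-\cot x$ comes from $-\log\sin x$. The factors $2-\zeta$ of $q$ contribute positively to $V_x$, and the zeros that stay away from $\pi$ contribute a bounded amount. This settles the case $u(\pi,t_*)\ne0$.

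Otherwise, a single zero $z(t)$ of $u$ passes through $\pi$ at the time $t_*$. Its index $i$ is at most $k$, because $\pi$ corresponds to an interior point of $(0,1)$. It remains to bound from below the $x$-derivative of
\[
\log|x-z|-\log|\zeta-\zeta_i| .
\]
If $z<\pi$, this function equals $-\log\sin((x+z)/2)$ up to a smooth term, so its derivative is at least $-C$. If $z\ge\pi$, the derivative is
\[
-\frac1{z-x}+\tan\frac x2\ \ge\ -\frac1{\pi-x}+\tan\frac x2,
\]
which is positive near $\pi$. The claim is proved.

\subsubsection{Step 3.}
Suppose that $H(\cdot,t)$ attains a negative minimum at $\zeta\in[0,2)$. Either $\zeta>0$, $H'=0$ and $H''\ge0$, or $\zeta=0$ and $H'\ge0$. In both cases,
\[
D_i'=\frac{\zeta H'}{\zeta-\zeta_i}+\frac{\zeta_i\,(H(\zeta_i)-H(\zeta))}{(\zeta-\zeta_i)^2}\ge0\qquad\mbox{if } \zeta\ne\zeta_i,
\]
while $D_i'=\zeta_iH''/2\ge0$ if $\zeta=\zeta_i$. Differentiate (\ref{Vt}) with respect to $\zeta$. The other terms containing $H'$ or $H''$ add up to $\zeta H''$ if $\zeta>0$, and to $\frac52H'$ if $\zeta=0$, so they are nonnegative too. Hence, at that point,
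\begin{equation}\label{ric}
H_t\ge\frac{2H^2-(1+4m)H+m(2m+1)}{2-\zeta}\ge-\frac H2 .
\end{equation}

By Step 2, there is $K>0$ with $H(\cdot,0)>-K$. Then
\begin{equation}\label{LY}
H(\zeta,t)>-Ke^{-t/4}\qquad\mbox{in } [0,2)\times[0,\infty).
\end{equation}
Otherwise, Step 2 would provide a first time, and a point of $[0,2)$, at which equality holds. There we would have $H_t\le-H/4$, against (\ref{ric}).

Finally, $D_i(0)=H(\zeta_i)$. Evaluating (\ref{Vt}) at $\zeta=0$ and using (\ref{LY}), we get
\[
V_t(0,t)\ge\frac32H(0,t)+2\sum_{i=1}^nH(\zeta_i,t)-(k+1)^2\ge-(k+1)^2-(2k+2)Ke^{-t/4}.
\]
Moreover, $V'\ge-K$ for $0\le\zeta\le1$. Thus $V\ge-(k+1)^2t-C$ in that interval, that is,
\[
|u(x,t)|\ge e^{-C}e^{-(k+1)^2t}\,|q(1-\cos x,t)|\sin x\qquad\mbox{for } 0\le x\le\pi/2 .
\]
The norm of $q(1-\cos x)\sin x$ in $L^2(0,\pi/2)$ has a positive lower bound over all monic polynomials $q$ of degree $k$. This proves (\ref{goal}).\fin

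\begin{thebibliography}{99}

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, {\em Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control}, arXiv:2105.05732.

\bibitem{An} S. Angenent, {\em The zero set of a solution of a parabolic equation}, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{CFK} P. Cannarsa, G. Floridia and A. Y. Khapalov, {\em Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign}, J. Math. Pures Appl. 108 (2017), 425--458.

\bibitem{CK} P. Cannarsa and A. Y. Khapalov, {\em Multiplicative controllability for reaction-diffusion equations with target states admitting finitely many changes of sign}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1293--1311.

\bibitem{CSV} G. Csordas, W. Smith and R. S. Varga, {\em Lehmer pairs of zeros, the de Bruijn--Newman constant $\Lambda$, and the Riemann Hypothesis}, Constr. Approx. 10 (1994), 107--129.

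\bibitem{DPU} A. Duca, E. Pozzoli and C. Urbani, {\em On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories}, arXiv:2407.10521.

\bibitem{EN} A. Eremenko and D. Novikov, {\em Oscillation of Fourier integrals with a spectral gap}, J. Math. Pures Appl. 83 (2004), 313--365.

\bibitem{FK} L. A. Fern\'andez and A. Y. Khapalov, {\em Controllability properties for the one-dimensional Heat equation under multiplicative or nonnegative additive controls with local mobile support}, ESAIM Control Optim. Calc. Var. 18 (2012), 1207--1224.

\bibitem{HL} Q. Han and F.-H. Lin, {\em Nodal sets of solutions of parabolic equations: II}, Comm. Pure Appl. Math. 47 (1994), 1219--1238.

\bibitem{Kh} A. Y. Khapalov, {\em Controllability of Partial Differential Equations Governed by Multiplicative Controls}, Lecture Notes in Math. 1995, Springer, 2010.

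\bibitem{LY} P. Li and S.-T. Yau, {\em On the parabolic kernel of the Schr\"odinger operator}, Acta Math. 156 (1986), 153--201.

\bibitem{Li} L. Liu, {\em Controllability of quasilinear parabolic equations under multiplicative mobile controls}, arXiv:2605.09447.

\bibitem{LPS} A. Logunov, Lakshmi Priya and A. Sartori, {\em Almost sharp lower bound for the nodal volume of harmonic functions}, Comm. Pure Appl. Math. 77 (2024).

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, {\em Minimal controllability time for the heat equation under unilateral state or control constraints}, Math. Models Methods Appl. Sci. 27 (2017), 1587--1644.

\bibitem{Ma} H. Matano, {\em Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982), 401--441.

\bibitem{Mo} J. Moser, {\em A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964), 101--134.

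\bibitem{NPS} F. Nazarov, L. Polterovich and M. Sodin, {\em Sign and area in nodal geometry of Laplace eigenfunctions}, Amer. J. Math. 127 (2005), 879--910.

\bibitem{St} R. S. Strichartz, {\em Characterization of eigenfunctions of the Laplacian by boundedness conditions}, Trans. Amer. Math. Soc. 338 (1993), 971--979.

\bibitem{Ty} A. Tychonoff, {\em Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur}, Mat. Sb. 42 (1935), 199--216.

\bibitem{Wi} D. V. Widder, {\em Positive temperatures on an infinite rod}, Trans. Amer. Math. Soc. 55 (1944), 85--95.

\end{thebibliography}

\end{document}
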